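# Boolean Tensor Factorization Can Take as Many Sweeps as There Are Entries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boolean CP decompositions are commonly computed by updating one factor at a time. On an $n$-by-$m$-by-$l$ tensor at most $nml$ sweeps over the factors can reduce the error, simply because the error is an integer between $0$ and $nml$.**

**We show that, with exact factor updates, this bound is optimal up to a constant factor, already at rank 1, provided that $n$ and $m$ are at least a constant times $\log^2(2nml)$. Our tensors have polylogarithmic Boolean rank, and the initial solution need not be adversarial. For $l\ge3$ the long run starts from the Asso initialization and from optimal factorizations of the unfoldings. When $m$ and $l$ are large, it also starts from almost every random initialization. The bound for the Asso initialization extends to every fixed rank $r$ with $l\ge 3r$. Finally, there are $n$-by-$n$-by-$n$ tensors on which, with high probability, a randomly initialized rank-1 run takes $\Omega(n^2/\log n)$ sweeps even after every entry is flipped with a fixed probability below $1/2$. The exponent 2 is optimal among runs that the noise leaves unchanged.**

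***Keywords*—Boolean tensor factorization; CP factorization; alternating optimization; convergence time; lower bounds**

## I. Introduction

Miettinen [1] studied Boolean tensor factorizations and proposed the `BCP_ALS` algorithm for the Boolean CP decomposition. The algorithm obtains initial factors by running `Asso` [2] on the unfoldings of the data, and then improves the three factors in turn. Its only convergence guarantee is that the error is an integer and keeps falling, so that $nml$ sweeps suffice for an $n$-by-$m$-by-$l$ tensor.

This guarantee looks wasteful. A rank-1 solution has only $n+m+l$ bits, and changing one of them can affect a whole slice. To come close to the bound on an $n$-by-$n$-by-$n$ tensor, an average bit would have to change $\Omega(n^2)$ times, while an average sweep gained only a constant number of entries. Moreover, [1] reports that convergence is usually fast. Can the guarantee be improved, at least with a good initialization, on data of low rank, or in the presence of noise?

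We answer the first two questions in the negative. Assume that each factor update is exact, that $l\ge3$, and that $n$ and $m$ are at least a constant times $\log^2(2nml)$. We construct a tensor of Boolean rank $O(\log^3(nml))$ on which rank-1 `BCP_ALS` takes $\Omega(nml)$ sweeps (Theorem 5). This happens with every `Asso` threshold, and also if `Asso` is replaced by an optimal matrix factorization. A random initialization avoids the long run only with probability exponentially small in $\min\{m,l\}$.

For the third question we give a partial answer. On cubic tensors, runs of $\Omega(n^2/\log n)$ sweeps can survive independent noise of any fixed rate below $1/2$. A run that survives unchanged with high probability has $O(n^2)$ sweeps.

The construction imitates a clockwork. Groups of indices store angles and act as wheels, each turning three times as fast as the next. A spring turns the slowest wheel through a constant angle. This forces the fastest wheel to make $\Omega(nml)$ revolutions, although it can make only a fraction of one per sweep. There are logarithmically many wheels, so losing a constant factor at each would change the exponent. The main task is to keep the total loss bounded.

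We work with 3-way tensors and treat the $N$-way case in Corollary 9.

## II. Background and Basic Definitions

### A. Notation

Tensors, matrices and vectors are written as $\boldsymbol{\mathcal X}$, $\boldsymbol W$ and $\boldsymbol a$, and $|\cdot|$ counts their non-zero elements. The unfolding $\boldsymbol X_{(i)}$ has the mode-$i$ fibers as its columns, and $\boxtimes$ is the outer product. We identify a binary vector with its support and write $b(S)=\sum_{j\in S}b_j$. Indices of the first two modes are called rows and columns. Throughout,
$$\lambda=\log_2(2nml).$$
Constants hidden in $O$ and $\Omega$ are absolute unless stated otherwise.

### B. The Iterative Update

A rank-$r$ Boolean CP decomposition approximates a binary tensor $\boldsymbol{\mathcal X}$ by $\bigvee_{i=1}^r\boldsymbol a_i\boxtimes\boldsymbol b_i\boxtimes\boldsymbol c_i$, where all vectors are binary. Its *error* is the number of wrong entries. The Boolean rank of $\boldsymbol{\mathcal X}$ is the least $r$ that allows error zero.

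**Definition 1** (Sweep)**.** A *sweep* of `BCP_ALS` updates the first, second and third factor, in that order. Each update is *exact*: it minimizes the error with the other two factors fixed, and keeps the old values when they are optimal. The algorithm stops when a sweep fails to reduce the error. We count the sweeps that reduce it.

For $r=1$ the exact update is simple. Put $s_{ijk}=2x_{ijk}-1$. The error of $(\boldsymbol a,\boldsymbol b,\boldsymbol c)$ is $|\boldsymbol{\mathcal X}|-\Phi$, where
$$\Phi=\sum_{i,j,k}s_{ijk}a_ib_jc_k$$
is the *gain*. The *score* of row $i$ is $\sum_{j,k}s_{ijk}b_jc_k$, and scores in the other modes are defined likewise. An update selects the indices with positive score and drops those with negative score. No score will be zero in our constructions, so tie-breaking plays no role in the lower bounds.

For general $r$ the exact update is hard, and [1] uses a greedy heuristic. Our instances with $r>1$ have disjoint components. On them, any update that leaves no improving single-bit change is exact.

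### C. Initial Solutions

The initial factors of `BCP_ALS` are the left factors of rank-$r$ Boolean factorizations of $\boldsymbol X_{(1)}$, $\boldsymbol X_{(2)}$ and $\boldsymbol X_{(3)}$. They are computed as follows.

**Definition 2** (`Asso` with unit weights [2])**.** Let $\boldsymbol Y$ be a binary matrix and let $\tau\in(0,1]$. Each non-zero column $\boldsymbol y$ defines a *candidate*, the set of columns $\boldsymbol y'$ with $\langle\boldsymbol y,\boldsymbol y'\rangle\ge\tau\langle\boldsymbol y,\boldsymbol y\rangle$. A candidate is paired with the rows that have more uncovered 1s than uncovered 0s in it. The pair that reduces the error most becomes a component. This is repeated $r$ times.

`Asso` can also be run with the roles of rows and columns exchanged. Our results hold for both orientations.

## III. Theory

While $\boldsymbol c$ is the all-ones vector, the first two factors interact through the integer matrix with entries $\sum_k s_{ijk}$. We therefore begin with integer matrices whose entries are $O(l)$.

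**Definition 3** (Sign iteration)**.** Let $\boldsymbol W$ be a matrix and $\boldsymbol\sigma^0$ a $\pm1$ vector indexed by its columns. Put $\boldsymbol\sigma^{t+1}=\operatorname{sign}(\boldsymbol W\boldsymbol\sigma^t)$ for even $t$ and $\boldsymbol\sigma^{t+1}=\operatorname{sign}(\boldsymbol W^T\boldsymbol\sigma^t)$ for odd $t$. We say that $\boldsymbol W$ *runs for $T$ steps from $\boldsymbol\sigma^0$* if none of these products has a zero coordinate and $\boldsymbol\sigma^{t+2}\ne\boldsymbol\sigma^t$ for all $t<T$.

**Theorem 1.** *There is a constant $C_0$ such that the following holds whenever $\min\{n,m\}\ge C_0\lambda^2$. Some integer matrix $\boldsymbol W$ with at most $n$ rows, at most $m$ columns, and entries in $[-24l,24l]$ runs for $\Omega(nml)$ steps from some $\boldsymbol\sigma^0$. It has $O(\lambda^2)$ distinct rows and columns and $O(\lambda)$ distinct entries.*

The proof occupies this section. Fix $M_0=1296$ and $C_0=18M_0$.

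### A. Sizes of the Wheels

The wheels are numbered $0,\dots,L$. Wheel $j$ has $P_j$ rows, $Q_j$ columns, a weight $w_j$ and a resolution $M_j$.

**Lemma 2.** *These numbers can be chosen so that:*

1. *$P_0=Q_0=M_0$ and $w_0=1$. From $j$ to $j+1$, one of $P_j,Q_j,w_j$ is tripled and the other two are unchanged.*
2. *$M_j$ divides $P_j$ and $Q_j$, and $M_{j+1}\in\{M_j,3M_j\}$.*
3. *$\sum_jP_j\le n$, $\sum_jQ_j\le m$, $w_L\le l$, and $3^L\ge nml/(54M_0)^2$.*
4. *$\sum_{j<L}1/M_j\le4/M_0$ and $\sum_jM_j=O(\lambda^2)$.*

*Proof:* By symmetry assume $n\ge m$. Let $\alpha$ be the least integer with $3^\alpha\ge\lambda$, and put $\mu=M_03^\alpha$. Then $\mu\le3M_0\lambda\le m/6$. Let $\beta,\gamma,\rho\ge0$ be the largest integers with
$$3^\beta\le n/m,\qquad 3^\gamma\le l,\qquad \mu3^\rho\le m/6 .$$
Note that $\beta+\gamma+2\rho\le\log_3(nml)\le\lambda$.

First triple $Q$ and $P$ alternately, $\alpha$ times each, beginning with $Q$. Then triple $w$ a total of $\gamma$ times and $P$ a total of $\beta$ times. Finally triple $Q$ and $P$ alternately, $\rho$ times each, again beginning with $Q$. Thus $L=2\alpha+\beta+\gamma+2\rho$. Put $M_j=\min\{P_j,Q_j,\mu\}$. Claims 1 and 2 are immediate.

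The sequence $Q_j$ takes each value at most twice, apart from $\beta+\gamma$ further occurrences of $\mu$. Hence
$$\sum_jQ_j\le3\mu3^\rho+\lambda\mu\le m/2+3M_0\lambda^2\le m .$$
Since $P_j\le3^\beta Q_j$, we also have $\sum_jP_j\le n$. Furthermore $w_L=3^\gamma\le l$, and
$$3^LM_0^2=P_LQ_Lw_L=(\mu3^\rho)^2\,3^\beta\,3^\gamma\ge\Big(\frac m{18}\Big)^2\frac n{3m}\cdot\frac l3 .$$
This proves claim 3.

For $j<2\alpha$ we have $M_j=M_03^{\lfloor j/2\rfloor}$, and the reciprocals of these numbers sum to at most $3/M_0$. There are at most $\lambda$ other indices $j<L$, each with $M_j=\mu\ge M_0\lambda$. Finally $\sum_jM_j\le(L+1)\mu=O(\lambda^2)$. ∎

We write $E_j=P_jQ_jw_j$, so that $E_{j+1}=3E_j$.

### B. The Matrix

We use a square wave, a shifted square wave and a triangular wave:
$$\operatorname{sq}(x)=(-1)^{\lfloor x\rfloor},\qquad \chi(x)=\operatorname{sq}(x+\tfrac12),$$
$$\operatorname{tri}(x)=x\ \text{ for }|x|\le\tfrac12,\qquad \operatorname{tri}(x+1)=-\operatorname{tri}(x).$$
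Almost everywhere, $\chi$ is even and is the derivative of $\operatorname{tri}$. Also $|\operatorname{tri}(x)|\le|x|$. For $k\in\{1,3\}$ and real $x,\theta$,
$$\int_0^1\chi(k\psi-x)\operatorname{sq}(\psi-\theta)\,d\psi=\frac2k\operatorname{tri}(x-k\theta).\tag{1}$$
Indeed, the integrand has period 1, so the integral equals $\int_\theta^{\theta+1}\chi(k\psi-x)\,d\psi$.

For wheel $j$, divide $[0,1)$ into $M_j$ equal intervals, called *cells*. Assign $P_j/M_j$ rows and $Q_j/M_j$ columns to each cell. A *position* is a vector $\boldsymbol\theta=(\theta_0,\dots,\theta_L)$ with $\theta_j\in\frac1{M_j}\mathbb Z$ and $\theta_L=1/48$. Note that $48$ divides $M_0$. A position defines a sign vector on the rows and one on the columns: an index of wheel $j$ receives the constant value of $\varphi\mapsto\operatorname{sq}(\varphi-\theta_j)$ on its cell. Either sign vector determines every $\theta_j$ modulo 2.

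Define kernels on $[0,1)^2$ by
$$\begin{aligned}
\kappa_{00}(\varphi,\psi)&=8\chi(\psi-\varphi),\\
\kappa_{jj}(\varphi,\psi)&=5\chi(\psi-\varphi)&&(0<j<L),\\
\kappa_{LL}(\varphi,\psi)&=2\operatorname{sq}(\varphi-\tfrac1{48})\operatorname{sq}(\psi-\tfrac1{48}),\\
\kappa_{j,j+1}(\varphi,\psi)=\kappa_{j+1,j}(\psi,\varphi)&=\chi(3\psi-\varphi)&&(0\le j<L),
\end{aligned}$$
and let all other kernels be zero. For a row $p$ of wheel $j$ and a column $q$ of wheel $j'$, let $\bar\kappa_{pq}$ be the average of $\kappa_{jj'}$ over the product of their cells. Set
$$W_{pq}=\frac{3E_{\max\{j,j'\}}}{P_jQ_{j'}}\,\bar\kappa_{pq}.\tag{2}$$

We check that these entries are small integers. Since $M_j$ is even, $\chi$ jumps only at multiples of $1/M_j$. Take two independent uniform points in intervals of the $1/M_j$ grid. Their difference is distributed symmetrically over two adjacent grid intervals, so the mean of $\chi$ at this difference is $-1$, $0$ or $1$. If $\psi$ is uniform in a cell of wheel $j+1$, then $3\psi$ is uniform on one or three intervals of that grid. Hence $3\bar\kappa_{pq}$ is always an integer.

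The ratio $E_{\max\{j,j'\}}/(P_jQ_{j'})$ equals $w_j$ when $j=j'$. For adjacent wheels it equals $w_{\max\{j,j'\}}$ or three times that. So every entry is some $w_j$ times an integer in $[-24,24]$. Rows in the same cell are equal, and so are columns. With Lemma 2, this gives all claims of Theorem 1 except the length of the run.

### C. The Motion of the Wheels

For a position $\boldsymbol\theta$ and $0\le j<L$, define the *lags* $d_j$ and their differences $g_j$ by
$$d_j=3\theta_{j+1}-\theta_j,\qquad d_{-1}=0,\qquad g_j=d_j-d_{j-1}.$$
Call $\boldsymbol\theta$ *engaged* if all lags lie in $[0,1/16]$.

**Lemma 3.** *One step of the sign iteration, in either direction, takes the sign vector of an engaged position $\boldsymbol\theta$ to that of the position $\boldsymbol\theta+\boldsymbol\Delta$. Here $\Delta_L=0$, and for $j<L$ the number $\Delta_j$ is the unique multiple of $1/M_j$ nearest to $g_j/9$. No zero coordinate occurs.*

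*Proof:* The kernels satisfy $\kappa_{jj'}(\varphi,\psi)=\kappa_{j'j}(\psi,\varphi)$ almost everywhere. It therefore suffices to treat the step from the column vector $\boldsymbol\sigma$ to the rows. For a row $p$ of wheel $j$, equation (2) shows that $(\boldsymbol W\boldsymbol\sigma)_p$ is the average, over $\varphi$ in the cell of $p$, of
$$\frac3{P_j}\sum_{j'}E_{\max\{j,j'\}}\int_0^1\kappa_{jj'}(\varphi,\psi)\operatorname{sq}(\psi-\theta_{j'})\,d\psi .\tag{3}$$

For $j=L$, both non-zero terms carry the factor $E_L$. One integral is $2\operatorname{sq}(\varphi-1/48)$ and the other has absolute value at most 1. So wheel $L$ keeps its signs.

Let $j<L$ and put $x=\varphi-\theta_j$. By (1) and $E_{j+1}=3E_j$, expression (3) equals $(6E_j/P_j)f_j(x)$, where
$$\begin{aligned}
f_0(x)&=8\operatorname{tri}(x)+\operatorname{tri}(x-d_0),\\
f_j(x)&=5\operatorname{tri}(x)+\operatorname{tri}(x-d_j)+\operatorname{tri}(3x+d_{j-1})\qquad(j>0).
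\end{aligned}$$
If $|x|\le1/7$, all arguments lie in $[-1/2,1/2]$, because $3/7+1/16<1/2$. In this range $f_j(x)=9x-g_j$. If $1/7<|x|\le1/2$, then
$$\operatorname{sign}(x)f_j(x)\ge5|x|-(|x|+\tfrac1{16})-(3|x|+\tfrac1{16})=|x|-\tfrac18>0 .$$
We also have $|g_j|/9\le1/144$ and $f_j(x+1)=-f_j(x)$. So $f_j$ vanishes exactly on $g_j/9+\mathbb Z$, and elsewhere it has the sign $\operatorname{sq}(x-g_j/9)$.

On a cell with no zero in its interior, the sign of $f_j$ is constant. On a cell containing a zero, $f_j$ is affine, since $1/144+1/M_0<1/7$. In both cases the average has the sign of the value at the midpoint.

That value is not zero. At a midpoint, $M_jx\in\frac12+\mathbb Z$. On the other hand, $M_jg_j$ is an integer by claim 2 of Lemma 2, so at a zero $M_jx\in\frac19\mathbb Z$. For the same reason the nearest multiple $\Delta_j$ is unique. Replacing $g_j/9$ by $\Delta_j$ does not change $\operatorname{sq}(x-g_j/9)$ at any midpoint, and the lemma follows. ∎

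**Lemma 4.** *Start from the position with $\theta_0=\dots=\theta_{L-1}=0$. Then every position reached is engaged, and $\boldsymbol W$ runs for $3^L$ steps.*

*Proof:* Rounding a number to the nearest grid point multiplies it by a factor in $[0,2]$. So we can write
$$\Delta_j=\omega_jg_j/9,\qquad 0\le\omega_j\le2\qquad(j<L).\tag{4}$$
The new lags are
$$d_j'=d_j+3\Delta_{j+1}-\Delta_j=d_j+\frac{\omega_{j+1}}3(d_{j+1}-d_j)+\frac{\omega_j}9(d_{j-1}-d_j),$$
where the term with $\omega_{j+1}$ is absent for $j=L-1$. Since $2/3+2/9<1$, this is a convex combination of old lags. Initially $d_{L-1}=1/16$ and the other lags are zero. Hence all positions are engaged. By (4), no angle moves by more than $1/72$ in one step.

Suppose that $\boldsymbol\sigma^{t+2}=\boldsymbol\sigma^t$. The positions at times $t$ and $t+2$ agree modulo 2, and therefore agree. So the increments of the two steps are $\boldsymbol\Delta$ and $-\boldsymbol\Delta$.

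We claim that $\boldsymbol\Delta=\boldsymbol0$. Otherwise choose $j$ with $|\Delta_j|$ maximal. By (4), the values of $g_j$ at times $t$ and $t+1$ have opposite signs and absolute values at least $9|\Delta_j|/2$. They thus differ by at least $9|\Delta_j|$. But $g_j=3\theta_{j+1}-4\theta_j+\theta_{j-1}$ for $j>0$, and $g_0=3\theta_1-\theta_0$. So they differ by at most $8|\Delta_j|$, a contradiction.

Hence at time $t$ every $g_j/9$ is rounded to zero, which means that $|g_j|\le9/(2M_j)$. By claim 4 of Lemma 2,
$$d_j=g_0+\dots+g_j\le18/M_0\qquad(j<L).$$
Telescoping gives
$$\theta_0=3^L\theta_L-\sum_{j<L}3^jd_j\ge3^L\Big(\frac1{48}-\frac9{M_0}\Big)=\frac{3^L}{72}.$$
The angle $\theta_0$ started at zero and gains at most $1/72$ per step. Therefore $t\ge3^L$. ∎

Since $3^L=\Omega(nml)$, Theorem 1 is proved.

## IV. Lower Bounds for the Algorithm

We can now state the main result.

**Theorem 5.** *There is a constant $C_1$ such that, whenever $\min\{n,m\}\ge C_1\lambda^2$, there is a binary $n$-by-$m$-by-$l$ tensor $\boldsymbol{\mathcal X}$ on which rank-1 `BCP_ALS` with exact updates takes $\Omega(nml)$ sweeps from each of the following initial solutions:*

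1. *the all-ones vectors;*
2. *uniformly random vectors, with probability at least $1-4e^{-\min\{m,l\}/3600}$;*
3. *if $l\ge3$, the vectors given by `Asso`, with any threshold and in either orientation;*
4. *if $l\ge3$, the left factors of any optimal rank-1 factorizations of the unfoldings.*

*The tensor has Boolean rank $O(\lambda^3)$.*

We first turn a matrix into a binary tensor, then analyze the initializations, and finally consider noise.

### A. The Tensor

Assume $n,m\ge10^4$, and put $u=\lfloor n/100\rfloor$ and $v=2\lfloor m/40\rfloor\ge m/21$. Split the rows into groups
$$F_1,\ F_2,\ F_3,\ U,\ D,\ I\quad\text{of sizes}\quad33u,\ u,\ 34u,\ u,\ 30u,\ n-99u,$$
and the columns into consecutive groups
$$G_1,\ G_2,\ V,\ Z,\ J\quad\text{of sizes}\quad4v,\ 7v,\ 7v,\ v,\ m-19v .$$
Then $u\le|I|\le2u$ and $v\le|J|\le2v$. Write $F=F_1\cup F_2\cup F_3$ and $G=G_1\cup G_2$.

Let $h$ be a positive even integer. Let $\boldsymbol W$ be an integer matrix with at most $u/(2h)$ rows, at most $v/(2h)$ columns, and entries in $[-hl/2,hl/2]$. Suppose that it runs for $T$ steps from $\boldsymbol\sigma^0$.

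For an integer $z\in[-hl/2,hl/2]$, define $R_z:\mathbb Z_h\times\{1,\dots,l\}\to\{\pm1\}$ as follows. List the pairs in order of their second coordinate, and give the value $+1$ to the first $hl/2+z$ of them. The values of $R_z$ then sum to $2z$.

Give each row $p$ of $\boldsymbol W$ the $2h$ indices $(p,\varepsilon,\xi)$ in $I$, where $\varepsilon=\pm1$ and $\xi\in\mathbb Z_h$. Likewise give each column $q$ the indices $(q,\varepsilon',\zeta)$ in $J$. Define the signs $s=2x-1$ on these indices by
$$s_{(p,\varepsilon,\xi),(q,\varepsilon',\zeta),k}=R_{\varepsilon\varepsilon'W_{pq}}(\xi+\zeta,k).\tag{5}$$
The remaining indices of $I$ and $J$ are *padding*. All signs over $I\times J$ that involve them are $-1$.

For a sign vector $\boldsymbol\sigma$ on the columns, let $[\boldsymbol\sigma]\subseteq J$ be the set of all indices $(q,\sigma_q,\zeta)$. For sign vectors on the rows, define $[\boldsymbol\sigma]\subseteq I$ in the same way. Summing (5) over $[\boldsymbol\sigma]$ and all $k$ gives
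$$2\varepsilon(\boldsymbol W\boldsymbol\sigma)_p\ \text{ for row }(p,\varepsilon,\xi),\qquad 2\varepsilon'(\boldsymbol W^T\boldsymbol\sigma)_q\ \text{ for column }(q,\varepsilon',\zeta).\tag{6}$$

For $i\in D$, let $s_{ijk}=+1$ exactly when $k\le l/3$. The other signs are given by the table.

| | $G_1$ | $G_2$ | $V$ | $Z$ | $J$ |
|---|---|---|---|---|---|
| $F_1$ | $+$ | $+$ | $+$ | $+$ | $+$ |
| $F_2$ | $+$ | $+$ | $-$ | $-$ | $+$ |
| $F_3$ | $+$ | $+$ | $-$ | $-$ | $-$ |
| $U$ | $+$ | $-$ | $+$ | $-$ | $+$ exactly on $[\boldsymbol\sigma^0]$ |
| $I$ | $(-1)^j$ | $(-1)^j$ | $-$ | $-$ | as above |

The block $F\times G$ keeps the third factor full. The rows $U$ are selected once, write $\boldsymbol\sigma^0$ into the second factor, and are then dropped. The groups $D$ and $Z$ control the initialization.

**Definition 4** (Regular start)**.** An initial solution is *regular* if
$$\begin{aligned}
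b(G_1)+b(G_2)-b(V)-b(Z)-b(J)&\ge v/4,\\
b(G_1)-b(G_2)+b(V)-b(Z)-b(J)&\ge v/4,\\
b(V)+b(Z)-b(J)-\textstyle\sum_{j\in G}(-1)^jb_j&\ge v/4,\\
\textstyle\sum_{k>l/3}c_k-\sum_{k\le l/3}c_k&\ge l/12 .
\end{aligned}\tag{7}$$

**Lemma 6.** *From a regular start, the algorithm takes at least $T/2$ sweeps. Every score either has the form (6) for some $\boldsymbol\sigma^t$, or has absolute value at least $\min\{hl/24,\,uv\}$. In particular, no score is zero.*

*Proof:* We first note a fact about the third mode. Suppose that $F\subseteq\boldsymbol a\subseteq F\cup U\cup I$ and $G\subseteq\boldsymbol b\subseteq G\cup J$. The rows of $F$ cancel in each column of $J$. So every score in the third mode is at least
$$68u\cdot11v-3u\cdot13v\ge uv .\tag{8}$$

*The first sweep.* By (7), $|\boldsymbol b|\ge v/4$ and $|\boldsymbol c|\ge l/12$. The first two inequalities of (7) give the rows of $F$ and $U$ scores at least $vl/48$. The last two give the rows of $I$ and $D$ scores at most $-vl/48$. Thus $\boldsymbol a$ becomes $F\cup U$.

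The column scores, divided by $u|\boldsymbol c|$, are now $69$ on $G_1$, $67$ on $G_2$, $-1$ on $V$ and $-3$ on $Z$. They are $+1$ on $[\boldsymbol\sigma^0]$ and $-1$ on the rest of $J$. So $\boldsymbol b$ becomes $G\cup[\boldsymbol\sigma^0]$. This is a change, since initially $b(V)+b(Z)>0$. By (8), $\boldsymbol c$ becomes the all-ones vector.

*Later sweeps.* Suppose that $\boldsymbol b=G\cup[\boldsymbol\sigma^t]$ with $t$ even and that $\boldsymbol c$ is all ones. Rows of $F$ have score at least $9vl$. Rows of $U$ and $D$ have score at most $-vl$. In a row of $I$ the columns of $G$ cancel. So padding rows have score at most $-hl$, and the other rows of $I$ have the scores (6). Hence $\boldsymbol a$ becomes $F\cup[\boldsymbol\sigma^{t+1}]$.

Columns of $G$ now have score at least $66ul$, and columns of $V\cup Z$ at most $-2ul$. In a column of $J$ the rows of $F$ cancel. So padding columns have score at most $-hl$, and the others have the scores (6). Hence $\boldsymbol b$ becomes $G\cup[\boldsymbol\sigma^{t+2}]$. By (8), $\boldsymbol c$ is unchanged.

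As long as $t<T$, this sweep changes $\boldsymbol b$ and so reduces the error. The claimed bound on the scores follows from $u,v\ge2h$. ∎

### B. The Initialization

**Lemma 7.** *Let $\boldsymbol Y$ be a binary matrix with more all-ones columns than non-constant columns. Suppose that some row has 1s only in the all-ones columns. Then the left factor is the all-ones vector in every optimal rank-1 factorization of $\boldsymbol Y$, and in the rank-1 output of `Asso` with any threshold and in either orientation.*

*Proof:* Call a set of columns *good* if it contains every all-ones column and no zero column. Every row has more 1s than 0s in a good set. So the unique best left factor for a good set is the all-ones vector.

An optimal factorization has a non-zero left factor. Its right factor must therefore be good, and so its left factor is all ones. Every candidate of Definition 2 is also good, which settles the first orientation.

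In the other orientation the candidates are left factors, each paired with a best right factor. The special row is non-zero and is contained in every row, so its candidate is the all-ones vector. This candidate attains the optimum, and no other left factor does. ∎

*Proof of Theorem 5:* Take $h=48$ and apply Theorem 1 with parameters $(\lfloor u/96\rfloor,\lfloor v/96\rfloor,l)$. This is possible if $C_1$ is large enough, and it gives $T=\Omega(nml)$. By Lemma 6, it suffices to show that the listed starts are regular.

For the all-ones vectors, the left sides of (7) are at least $v$, $v$, $6v$ and $l/3$. For random vectors their expectations are half as large. By Hoeffding's inequality, the probability that (7) fails is at most
$$3e^{-v^2/(8m)}+e^{-l/72}\le4e^{-\min\{m,l\}/3600}.$$

Now let $l\ge3$, so that $\lfloor l/3\rfloor\ge l/5$. We check Lemma 7 for the second and third unfoldings. The initial $\boldsymbol a$ does not appear in (7).

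In $\boldsymbol X_{(2)}$, the groups $F_1$ and $D$ supply at least $33ul+6ul=39ul$ all-ones columns. The non-constant columns come from $F_2\cup F_3\cup U\cup I$ and number at most $38ul$. Any $j\in Z$ gives the special row.

In $\boldsymbol X_{(3)}$, the group $F_1$ supplies $33um$ all-ones columns. The non-constant columns come from $D\cup I$ and number at most $32um$. Every mode-3 fiber is non-increasing in $k$, so $k=l$ gives the special row.

Thus starts 3 and 4 both have all-ones $\boldsymbol b$ and $\boldsymbol c$, and they are regular.

It remains to bound the rank. Since $h$ is constant and $\boldsymbol W$ has $O(\lambda^2)$ distinct columns, the second mode has $O(\lambda^2)$ classes of equal slices. Each function $R_z(\cdot,k)$ changes at most twice as $k$ grows, and $O(\lambda)$ values of $z$ occur. So the third mode has $O(\lambda)$ classes. The part of $\boldsymbol{\mathcal X}$ lying over one class of each of these two modes has Boolean rank at most 1. Hence $\operatorname{rank}_B(\boldsymbol{\mathcal X})=O(\lambda^3)$. ∎

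Some restriction on the shape is necessary. The error after the update of $\boldsymbol a$ depends only on $(\boldsymbol b,\boldsymbol c)$, and it decreases strictly from one counted sweep to the next. So rank 1 needs at most $2^{m+l}$ sweeps, which is at most $\sqrt n$ when $m,l\le\frac14\log_2n$.

### C. Higher Rank and More Modes

**Corollary 8.** *For every $r$ there is a constant $C(r)$ with the following property. If $\min\{n,m\}\ge C(r)\lambda^2$ and $l\ge3r$, then rank-$r$ `BCP_ALS` with exact updates, initialized by `Asso`, takes $\Omega(nml/r^3)$ sweeps on some $n$-by-$m$-by-$l$ tensor.*

*Proof:* Put $n'=\lfloor n/(2r)\rfloor\ge r$, $m'=\lfloor m/r\rfloor$ and $l'=\lfloor l/r\rfloor$. Take the $n'$-by-$m'$-by-$l'$ tensor $\boldsymbol{\mathcal X}$ of Theorem 5. Place it block-diagonally with all-ones blocks of sizes $(n'+i)$-by-$m'$-by-$l'$, for $i=1,\dots,r-1$, and pad with zeros.

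Every `Asso` candidate, and the set paired with it, lies within one block. The all-ones blocks have distinct volumes, each larger than any gain available in $\boldsymbol{\mathcal X}$. So in every mode `Asso` first returns these blocks in the same order. It then returns the component that it finds for $\boldsymbol{\mathcal X}$ alone.

The components have disjoint supports, so each update separates into $r$ rank-1 updates. Indices outside the block of a component have negative score for it. The first $r-1$ components therefore stay fixed, and the last follows the run of Theorem 5. ∎

**Corollary 9.** *Suppose that two of $n_1,\dots,n_N$ are at least $C_1\log_2^2(2n_1\cdots n_N)$. Then the maximum number of rank-1 sweeps, over binary $n_1$-by-$\cdots$-by-$n_N$ tensors and initial solutions, is $\Theta(n_1\cdots n_N)$. The constants do not depend on $N$.*

*Proof:* The upper bound holds because the error is an integer between $0$ and $n_1\cdots n_N$. For the lower bound, let the two long modes, in their update order, play the roles of $\boldsymbol a$ and $\boldsymbol b$. Identify the product of the other modes with the third mode of Theorem 5. Start from the solution reached after the first sweep of Lemma 6.

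A score in any of the other modes is a sum of scores bounded by (8), so it is positive. Those factors remain all ones, and $\boldsymbol a$ and $\boldsymbol b$ move as before. ∎

### D. Noise

By *noise of rate $\eta$* we mean that every entry is flipped independently with probability $\eta$, once, before the algorithm starts. A run *survives* the noise if the same initial solution produces the same sequence of solutions on the noisy tensor.

**Theorem 10.** *There is a constant $C_2$ such that the following holds for all large $n$ and all $\eta\ge0$ with $1-2\eta\ge C_2\sqrt{\ln n}/n$. There is an $n$-by-$n$-by-$n$ tensor on which the rank-1 run from the all-ones vectors has*
$$\Omega\big((1-2\eta)^2n^2/\log n\big)$$
*sweeps and survives noise of rate $\eta$ with probability at least $1-1/n$. The same holds for all but a fraction $4e^{-n/3600}$ of the initial solutions.*

*Proof:* Put
$$h=48\Big\lceil\frac{2\sqrt{\ln n}}{1-2\eta}\Big\rceil,\qquad n'=\Big\lfloor\frac u{2h}\Big\rfloor .$$
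If $C_2$ is large enough, Theorem 1 applies with parameters $(n',n',1)$. Multiply its matrix by the integer $hn/48$. This does not affect the sign iteration, and the entries now lie in $[-hn/2,hn/2]$. As $u\le v$, we can build the tensor of Section IV-A from this matrix.

Fix any regular start. By Lemma 6, the run has $\Omega(n^2/h^2)$ sweeps. The scores (6) are non-zero multiples of $hn/24$, and $uv\ge2hn/21$. So every score has absolute value at least
$$hn/24\ge4n\sqrt{\ln n}/(1-2\eta).$$

Evaluate any score of this run on the noisy tensor. It is a sum of at most $n^2$ independent signs, and its mean is $1-2\eta$ times its original value. By Hoeffding's inequality, it loses its sign with probability at most $e^{-8\ln n}=n^{-8}$. The run evaluates at most $3n(n^3+1)$ scores, so with probability at least $1-1/n$ all signs are kept. The fraction of starts that are not regular was bounded in the proof of Theorem 5. ∎

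For surviving runs, the exponent 2 cannot be improved.

**Proposition 11.** *Fix $0<\eta<1/2$. If a rank-1 run on an $n$-by-$n$-by-$n$ tensor survives noise of rate $\eta$ with probability at least $1-1/n$, then it has $O(n^2)$ sweeps. The constant depends on $\eta$.*

*Proof:* We may assume that $n$ is large. Carry out each update one bit at a time. Consider a change of a bit whose score $g$ is a sum of $\nu$ signs. The noisy score can have the opposite sign with probability at most $1/n$. This probability is at least $\eta^\nu$, so $\nu\ge\ln n/\ln(1/\eta)$.

The noisy score has mean $(1-2\eta)g$ and variance $4\eta(1-\eta)\nu$. If $|g|\le\sqrt\nu$, the Berry–Esseen theorem would give the opposite sign a probability bounded below by a positive constant depending only on $\eta$. Hence $|g|>\sqrt\nu$.

The gain $\Phi$ is non-negative after the first update. Before the change under consideration, $\Phi\le n\nu$. So every later change increases $\Phi$ by $|g|\ge\max\{1,\sqrt{\Phi/n}\}$. At most $1+\sqrt{n2^i}$ changes begin with $2^i\le\Phi<2^{i+1}$. Summing over $2^i\le n^3$ gives $O(n^2)$ changes. ∎

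## V. Related Work

The algorithm and the upper bound $nml$ are from [1]. For matrices, rank-1 alternating optimization is the basic step of PROXIMUS [3] and a standard heuristic for bipartite Boolean quadratic programs. Punnen, Sripratak and Karapetyan [4] showed that its solutions can be poor. Del Pia and Khajavirad [5] studied rank-1 Boolean tensor factorization through linear programming relaxations. We know of no earlier lower bound on the number of sweeps for Boolean tensors.

The closest earlier results concern symmetric threshold networks, whose convergence follows from the energy argument of Goles and Olivos [6]. On unweighted graphs with $n$ vertices, Frischknecht, Keller and Wattenhofer [7] constructed synchronous majority processes lasting $\Omega(n^2/\log^2n)$ rounds. Papp and Wattenhofer [8] obtained $\Omega(n^{2-\epsilon})$ for minority processes under any update order. The idea of a hierarchy in which slow parts repeatedly drive faster ones is present in both papers.

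Unweighted networks settle in $O(n^2)$ rounds, so they cannot give a cubic bound. With exponentially large weights, runs can be exponentially long [9], but such a statement bounds the time only by some power of the weight. For tensors we need a running time that is linear in the weight and in each of the two dimensions at once, which is what Theorem 1 provides.

Storing an angle as an arc of active threshold units is familiar from ring models in neuroscience [10]. The use of circles whose sizes grow geometrically while their speeds fall was suggested by Assouad's embedding of snowflaked metrics [11], and by Whitney's function that is non-constant on an arc of critical points [12]. Our proofs do not use these results.

## VI. Conclusions

With exact updates, the $nml$ bound on the number of sweeps of `BCP_ALS` is tight up to a constant factor, except possibly for very thin tensors. At rank 1 it remains tight with optimal factorizations of the unfoldings, and on data of polylogarithmic Boolean rank. Our constants are very small, so these results do not conflict with the fast convergence seen in experiments. They show that an explanation of it must use other properties of the data.

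Two gaps remain. We do not know whether the bound is tight when the second largest dimension lies between $\log(nml)$ and $\log^2(nml)$. Also, Proposition 11 covers only runs that the noise leaves unchanged. For arbitrary runs on noisy cubic tensors, the worst case lies between $\Omega(n^2/\log n)$ and $n^3$ sweeps.
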